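# When Is ECE Discontinuous? An Analysis via Derivations

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected calibration error (ECE) can jump under arbitrarily small changes to a predictor. For binary labels, Chidambaram, Lee, McSwiggen and Rezchikov characterized where this happens in the $L^p$ topologies, which ignore the geometry of the data. We characterize the discontinuities of ECE in the Lipschitz norm and compute the exact size of each jump. The result holds for every distribution on a complete separable metric space, every number of classes, and every convex penalty. It shows that jumps come only from a *critical set*, on which the predictor has deficient rank along the directions carried by the data. The $L^p$ characterization follows as a special case, and we show that its criterion remains exact in every Hölder topology of exponent below one. At exponent one the criterion changes. In particular, for data with a density, ECE is continuous in the weights of a ReLU network wherever the input Jacobian is almost surely surjective.

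## 1 Introduction

A classifier is calibrated when its reported probabilities agree with the label frequencies conditional on those reports. ECE is the usual numerical summary of the disagreement. It has long been known to depend discontinuously on the classifier (Kakade and Foster, 2008; Błasiok et al., 2023).

Chidambaram et al. (2024) determined where the discontinuities lie. Let $X$ take values in a Polish space, let $Y$ be binary, and put $g^*(x)=\mathbb E[Y\mid X=x]$. Their main theorem states that, for $1\le p\le\infty$, ECE is $L^p$-continuous at $g$ exactly when
$$\mathrm{ECE}(g)=\mathbb E|g^*(X)-g(X)|. \tag{1.1}$$
This condition is very restrictive: a calibrated predictor satisfies it only if it equals $g^*$. However, the perturbations in their proof are built from Borel isomorphisms, and need not resemble any small change to a trained model. This leaves three questions open:

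- How regular can a perturbation be and still make ECE jump?
- If perturbations must also have small slope, which discontinuities survive, and how large are they?
- What changes when there are more than two classes?

### 1.1 Summary of Main Contributions

1. In Section 3, we find the exact upper and lower limits of ECE at every Lipschitz predictor in the Lipschitz norm (Theorem 3.1). This gives a necessary and sufficient condition for continuity, with no assumption on the data distribution or its dimension.
2. The main step is a multiscale construction (Proposition 3.6). A perturbation of arbitrarily small Lipschitz norm can send nearly all of the critical set into a set of arbitrarily small volume.
3. In Section 4, we show that (1.1) characterizes continuity in $C^\alpha$ for every $\alpha<1$, and we recover the $L^p$ theorem. We then treat $C^1$, higher smoothness and neural networks. Finally, we show that $C^1$-continuity, unlike (1.1), is not determined by the joint law of $(g(X),g^*(X),Y)$.

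### 1.2 Related Work

**Continuity of ECE.** The closest work is Chidambaram et al. (2024), whose use of the lower limit of $\sigma$-algebras (Kudō, 1974) we adopt. Later work develops estimators and alternative measures (Berta et al., 2026; Chatterjee and Barber, 2026; Gopalan et al., 2026). We know of no earlier characterization of continuity in a topology finer than $L^\infty$.

**Images of measures.** Davydov (1995) and Aleksandrova et al. (1999) proved convergence in total variation for images of Lebesgue measure under nondegenerate maps. Proposition 3.3 is a version for metric spaces. Its absolute continuity assertion is essentially known (Schioppa, 2016; De Philippis et al., 2016). Its convergence assertion uses the argument behind the strong constancy lemma of Allard (1986), as developed by De Philippis and Rindler (2016).

**Derivations and perturbations.** The derivations we use are due to Weaver (2000). They are closely related to decompositions of measures along curves (Alberti and Marchese, 2016; Schioppa, 2016). The first step of Lemma 3.4 is a variant of approximation theorems of Schioppa (2016) and Bate et al. (2024). Bate (2020) and Takáč (2026) shrink images of sets using perturbations that are small in the uniform norm and have controlled Lipschitz constant. Our problem requires the Lipschitz constant of the perturbation itself to tend to zero.

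## 2 Background

**Notation.** Throughout, $(\Omega,\rho)$ is a complete separable metric space. We write $\mathrm{Lip}(u)$ for the Lipschitz constant of $u$, and $\mathrm{Lip}_b$ for the bounded Lipschitz maps with norm $\|u\|_{\rm Lip}=\|u\|_\infty+\mathrm{Lip}(u)$. The local constant
$$\operatorname{lip}u(x)=\lim_{s\downarrow0}\mathrm{Lip}(u|_{B(x,s)})$$
is upper semicontinuous in $x$. We write $|E|$ for Lebesgue measure, $\|\nu\|$ for the total variation norm, and $f_\#\nu$ for an image measure.

There are $k+1$ classes, identified with the vertices of $\Delta=\{p\in\mathbb R^k:p^i\ge0,\ \sum_ip^i\le1\}$. The data $X\in\Omega$ has law $\mu$, the label is $Y$, and $g^*(x)=\mathbb E[Y\mid X=x]$. A *predictor* is a Borel map $\Omega\to\Delta$. Fix a convex function $\ell:\mathbb R^k\to\mathbb R$. For bounded Borel $g:\Omega\to\mathbb R^k$, set
$$\mathrm{ECE}(g)=\mathbb E\,\ell\big(\mathbb E[Y\mid g(X)]-g(X)\big)=\mathbb E\,\ell\big(\mathbb E[g^*-g\mid g]\big),$$
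where the last expression is computed on $(\Omega,\mu)$. The usual binary ECE has $k=1$ and $\ell=|\cdot|$.

For a general $\mu$, the role of directional derivatives is played by the following operators.

**Definition 2.1.** A *derivation* is a linear map $D:\mathrm{Lip}_b(\Omega)\to L^\infty(\mu)$ with two properties.

- **(D1)** There is a constant $c$ with $|Du|\le c\operatorname{lip}u$ a.e. for every $u$. The least such constant is $\|D\|$.
- **(D2)** If $\sup_n\|u_n\|_{\rm Lip}<\infty$ and $u_n\to0$ pointwise, then $\int w\,Du_n\,d\mu\to0$ for every $w\in L^1(\mu)$.

Derivations are closed under sums and under multiplication by $L^\infty(\mu)$. They act coordinatewise on $g\in\mathrm{Lip}_b(\Omega;\mathbb R^k)$. Applying (D1) to $q\cdot g$ for $q\in\mathbb Q^k$ gives $|Dg|\le\|D\|\,\mathrm{Lip}(g)$. Derivations also obey the chain rule
$$D(\psi\circ g)=\nabla\psi(g)\cdot Dg,\qquad \psi\in C^1(\mathbb R^k). \tag{2.1}$$
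Indeed, (D1) gives $|D(\psi\circ g)-q\cdot Dg|\le\|D\|\,\mathrm{Lip}(g)\,|\nabla\psi(g)-q|$ a.e., simultaneously for all $q\in\mathbb Q^k$, and we let $q\to\nabla\psi(g(x))$.

**Definition 2.2.** For $g\in\mathrm{Lip}_b(\Omega;\mathbb R^k)$, choose derivations $D_n$ such that $\{D_ng\}$ is dense in $\{Dg:D\text{ a derivation}\}\subset L^1(\mu;\mathbb R^k)$. Put $V_g(x)=\operatorname{span}_nD_ng(x)$. The *regular set* and the *critical set* of $g$ are
$$R_g=\{x:V_g(x)=\mathbb R^k\},\qquad C_g=\Omega\setminus R_g.$$

Every derivation satisfies $Dg(x)\in V_g(x)$ a.e., so these objects are independent of the choices up to null sets. The orthogonal projection onto $V_g(x)$ is Borel in $x$, by Gram–Schmidt. For Euclidean data with a density, $C_g$ is the familiar set $\{\operatorname{rank}\nabla g<k\}$ (Corollary 4.2).

Besides standard measure theory and functional analysis, we use two results.

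**Fact A** (De Philippis and Rindler, 2016, Corollary 1.13). Let $T$ be a finite $\mathbb R^{k\times k}$-valued measure on $\mathbb R^k$ whose row-wise divergence is a finite measure. Then $dT/d|T|$ has rank at most $k-1$ almost everywhere with respect to the Lebesgue-singular part of $|T|$.

**Fact B** (Calderón–Zygmund; see Stein, 1970). If $F\in L^1\cap L^2(\mathbb R^k)$ and $\hat f(\xi)=\xi_i\xi_j|\xi|^{-2}\hat F(\xi)$, then $|\{|f|>\lambda\}|\le c_k\|F\|_1/\lambda$ for all $\lambda>0$.

## 3 Continuity Properties of ECE

Fix a Lipschitz predictor $g$ and write $r=g^*-g$. Let $\mathcal G_g$ be the $\sigma$-algebra generated by $g$ and all Borel subsets of $C_g$. It reveals the whole input on the critical set, and only the prediction on the regular set. Define
$$\overline{\mathrm{ECE}}(g)=\mathbb E\,\ell(\mathbb E[r\mid\mathcal G_g])=\int_{C_g}\ell(r)\,d\mu+\int_{R_g}\ell(a\circ g)\,d\mu, \tag{3.1}$$
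where $a(t)=\mathbb E[r(X)\mid g(X)=t,\ X\in R_g]$.

We say that $g_n\to g$ *tamely* if $\sup_n\|g_n\|_{\rm Lip}<\infty$, $g_n\to g$ pointwise, and $Dg_n\to Dg$ in measure for each derivation $D$. Convergence in Lipschitz norm is tame.

**Theorem 3.1 (Discontinuities in the Lipschitz norm).** Let $(X,Y)$ have any distribution, and let $g$ be a Lipschitz predictor.

1. If $g_n\to g$ tamely, then
$$\mathrm{ECE}(g)\le\liminf_n\mathrm{ECE}(g_n)\le\limsup_n\mathrm{ECE}(g_n)\le\overline{\mathrm{ECE}}(g).$$
2. There are predictors $g_n$, chosen independently of the labels and of $\ell$, with $\|g_n-g\|_{\rm Lip}\to0$ and $\mathrm{ECE}(g_n)\to\overline{\mathrm{ECE}}(g)$.

Consequently, ECE is continuous at $g$ in the Lipschitz norm if and only if $\mathrm{ECE}(g)=\overline{\mathrm{ECE}}(g)$.

For example, if $\ell$ is a norm and $g$ is calibrated, the criterion asks that $g=g^*$ a.e. on $C_g$. Condition (1.1) asks for this on all of $\Omega$.

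### 3.1 Lower Limits

The *lower limit* of a sequence of Borel maps $g_n$ is
$$\mathcal L=\Big\{A\text{ Borel}:\ \inf_{B\in\sigma(g_n)}\mu(A\triangle B)\to0\Big\}.$$
It is an algebra that is closed under limits in measure, and hence a $\sigma$-algebra. The next lemma adapts the semicontinuity argument of Chidambaram et al. (2024).

**Lemma 3.2.** Let $g_n,g$ be uniformly bounded Borel maps into $\mathbb R^k$ with $g_n\to g$ in measure, and put $r=g^*-g$. Then
$$\mathrm{ECE}(g_n)=\mathbb E\,\ell(\mathbb E[r\mid g_n])+o(1). \tag{3.2}$$
Moreover $\sigma(g)\subset\mathcal L$, and $\liminf_n\mathrm{ECE}(g_n)\ge\mathbb E\,\ell(\mathbb E[r\mid\mathcal G])$ for every $\sigma$-algebra $\mathcal G\subset\mathcal L$.

*Proof.* Equation (3.2) holds because $\ell$ is Lipschitz on bounded sets and $\mathbb E|g_n-g|\to0$. If $\mu(g^i=t)=0$, the sets $\{g_n^i<t\}$ converge in measure to $\{g^i<t\}$. Such sets generate $\sigma(g)$, so $\sigma(g)\subset\mathcal L$.

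Given $\varepsilon>0$, choose finitely many affine functions $\alpha_j\le\ell$ with $\max_j\alpha_j\ge\ell-\varepsilon$ on a ball containing the range of $r$. Partition $\Omega$ into sets $A_j\in\mathcal G$ according to which $\alpha_j(\mathbb E[r\mid\mathcal G])$ is largest. Since $A_j\in\mathcal L$, there are $\sigma(g_n)$-measurable partitions $(B_{n,j})_j$ with $\mu(A_j\triangle B_{n,j})\to0$. Then
$$\mathbb E\,\ell(\mathbb E[r\mid g_n])\ge\sum_j\int_{B_{n,j}}\alpha_j(r)\,d\mu\longrightarrow\sum_j\int_{A_j}\alpha_j(r)\,d\mu\ge\mathbb E\,\ell(\mathbb E[r\mid\mathcal G])-\varepsilon.\qquad\square$$

### 3.2 The Regular Set

On $R_g$, the distribution of the predictions is stable in total variation.

**Proposition 3.3.** Let $g\in\mathrm{Lip}_b(\Omega;\mathbb R^k)$, and let $w\in L^1(\mu)$ vanish outside $R_g$. Then $g_\#(w\mu)$ is absolutely continuous. If $g_n\to g$ tamely, then $\|(g_n)_\#(w\mu)-g_\#(w\mu)\|\to0$.

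*Proof.* The set $R_g$ is a countable union of sets on which some $|\det(D_{n_1}g,\dots,D_{n_k}g)|$ is bounded away from zero. Both conclusions are preserved under linear combinations and $L^1$ limits in $w$. Inverting the matrix, we may therefore assume that $w=\mathbf 1_A$ and that there are derivations $D_1,\dots,D_k$ with $D_ig^j=\delta_{ij}$ on $A$. Put $\nu=g_\#(\mu|_A)$, $\nu_n=(g_n)_\#(\mu|_A)$ and $L=\mathrm{Lip}(g)$.

*Absolute continuity.* For every $\varepsilon>0$ there is $M$ such that
$$\Big|\int_AD_iu\,d\mu\Big|\le\varepsilon\,\mathrm{Lip}(u)+M\|u\|_\infty\quad\text{for all }u\text{ and }i.$$
Otherwise, for some $i$, there would be $u_n$ with $\varepsilon\,\mathrm{Lip}(u_n)+n\|u_n\|_\infty=1<|\int_AD_iu_n\,d\mu|$, contradicting (D2). Taking $u=\psi\circ g$ in (2.1) gives
$$\Big|\int\partial_i\psi\,d\nu\Big|\le\varepsilon L\|\nabla\psi\|_\infty+M\|\psi\|_\infty,\qquad\psi\in C_c^1(\mathbb R^k).$$
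By the Hahn–Banach and Riesz theorems, there is a matrix-valued measure $F$, with rows of mass at most $\varepsilon L$, such that $\operatorname{div}(I\nu-F)$ is a finite measure.

Let $\nu^s$ be the singular part of $\nu$, and write $F=H\nu^s+F'$ with $F'\perp\nu^s$. On a suitable Lebesgue-null set carrying $\nu^s$, we have $I\nu-F=(I-H)\nu^s$. By Fact A, $I-H$ is noninvertible $\nu^s$-a.e., so $\|H\|_{\rm op}\ge1$ there. Hence $\|\nu^s\|\le k\varepsilon L$. Since $\varepsilon$ was arbitrary, $\nu$ has a density $p$.

*Convergence.* For $\psi\in C_c^1$ with $|\nabla\psi|\le1$, the chain rule gives
$$\int\partial_i\psi\,d(\nu_n-\nu)=\int_AD_i(\psi\circ g_n-\psi\circ g)\,d\mu-\int_A\nabla\psi(g_n)\cdot D_i(g_n-g)\,d\mu.$$
Both terms tend to zero even if $\psi=\psi_n$ varies with $n$. For the first, apply (D2), noting that $|\psi_n\circ g_n-\psi_n\circ g|\le|g_n-g|$. For the second, use bounded convergence in measure. Thus there are $\varepsilon_n\to0$ with
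$$\Big|\int\partial_i\psi\,d(\nu_n-\nu)\Big|\le\varepsilon_n\|\nabla\psi\|_\infty .$$
It follows that $\partial_i(\nu_n-\nu)=\sum_j\partial_jF^n_{ij}$ for measures with $\|F^n_{ij}\|\le\varepsilon_n$.

Let $\varphi_t$, $0<t\le1$, be a standard mollifier, and put $f=\varphi_t*(\nu_n-\nu)$. Then
$$\hat f=\sum_{i,j}\xi_i\xi_j|\xi|^{-2}\,\widehat{\varphi_t*F^n_{ij}}.$$
Fact B gives $|\{|f|>\lambda\}|\le c_k'\varepsilon_n/\lambda$. Also $\int f=0$, $f\ge-\varphi_t*p$, and $f$ is supported in a ball $B$ independent of $n$ and $t$. Therefore
$$\|f\|_1=2\int f^-\le2\lambda|B|+2\sup_{|S|\le c_k'\varepsilon_n/\lambda}\int_Sp .$$
Letting $t\to0$ gives the same bound for $\|\nu_n-\nu\|$. Now let $n\to\infty$, and then $\lambda\to0$. $\square$

### 3.3 The Critical Set

We start by approximating a function with small derivatives by one that takes finitely many values. The proof uses the difference-quotient representation of de Leeuw (1961).

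**Lemma 3.4.** Let $K\subset\Omega$ be compact with $\mu(K)>0$, and let $0<\varepsilon<1$. Suppose that $f\in\mathrm{Lip}_b(\Omega)$ satisfies
$$\mathrm{Lip}(f)\le1,\qquad|Df|\le\varepsilon^2\|D\|\ \text{ a.e. on }K\text{ for every derivation }D. \tag{3.3}$$
Then for every $\eta>0$ there are a Borel set $K'\subset K$ and a function $h:K'\to\mathbb R$ with finite range such that
$$\mu(K\setminus K')\le6\varepsilon\mu(K),\qquad\mathrm{Lip}(h)\le5,\qquad|h-f|\le\eta\text{ on }K'.$$

*Proof.* We may assume that $K$ has at least two points. Put $\mu_K=\mu|_K/\mu(K)$. For $h\in\mathrm{Lip}_b(K)$, define
$$p(h)=\mathrm{Lip}(h)+\varepsilon^{-2}\int\operatorname{lip}h\,d\mu_K,$$
with both constants computed within $K$.

*Step 1: $f|_K$ is a uniform limit of functions with $p\le4$.* Suppose not. Separation in $C(K)$ gives a signed measure $m$ with $m(f)>4$ and $|m(h)|\le p(h)$ for all Lipschitz $h$.

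Let $Z=\{(y,z)\in K^2:y\ne z\}$ and $Qh(y,z)=(h(y)-h(z))/\rho(y,z)$. On $\ell^\infty(Z)$ define the seminorm
$$P(F)=\|F\|_\infty+\varepsilon^{-2}\int F^\sharp\,d\mu_K,\qquad F^\sharp(x)=\lim_{s\downarrow0}\ \sup_{Z\cap B(x,s)^2}|F|,$$
with $\sup\emptyset=0$. The function $F^\sharp$ is upper semicontinuous, and $P(Qh)=p(h)$. By Hahn–Banach, $Qh\mapsto m(h)$ extends to a functional on $\ell^\infty(Z)$ dominated by $P$.

Identify $\ell^\infty(Z)$ with $C(\beta Z)$, where $\beta Z$ is the Stone–Čech compactification of the discrete set $Z$. The functional is then a Radon measure $\Lambda$. Since $P(F)$ is monotone in $|F|$,
$$m(h)=\int Qh\,d\Lambda,\qquad\int F\,d|\Lambda|\le P(F)\quad\text{for continuous }F\ge0. \tag{3.4}$$
Let $y,z:\beta Z\to K$ also denote the continuous extensions of the coordinates. Put $Z_0=\{y=z\}$ and $\kappa=y_\#(|\Lambda|\,|_{Z_0})$. Three choices of $F$ in (3.4) give the following bounds.

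- With $F=1$, we get $\kappa(K)\le1+\varepsilon^{-2}$.
- With $F=\min(1,n\rho(y,z))$, we have $F^\sharp=0$. Letting $n\to\infty$ gives $|\Lambda|(\beta Z\setminus Z_0)\le1$.
- With $F=\phi\circ y$ for continuous $\phi:K\to[0,1]$, we get $\int\phi\,d\kappa\le1+\varepsilon^{-2}\int\phi\,d\mu_K$. Hence every compact $\mu$-null set has $\kappa$-measure at most $1$.

By the last bound, inner regularity and the Lebesgue decomposition, there is a Borel set $W\subset K$ on which $\kappa$ and $\mu$ are equivalent, with $\kappa(K\setminus W)\le1$.

On $Z_0$ we have $|Qh|\le(\operatorname{lip}h)\circ y$, because $Z$ is dense in each open set $\{y,z\in B(x,s)\}$. Therefore the formula
$$(D_0h)\,\kappa=y_\#(Qh\,\Lambda|_{Z_0})$$
defines a linear map $D_0$ with $|D_0h|\le\operatorname{lip}h$ $\kappa$-a.e. Set $Du=\mathbf 1_WD_0(u|_K)$. This satisfies (D1) with constant $1$.

To check (D2), let $u_n\to0$ pointwise with bounded Lipschitz norms. The convergence is uniform on $K$. For Lipschitz $\phi$, the identity $Q(\phi u_n)=\phi(y)Qu_n+u_n(z)Q\phi$ gives
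$$\int\phi(y)Qu_n\,d\Lambda=m(\phi u_n)-\int u_n(z)Q\phi\,d\Lambda\longrightarrow0.$$
Outside $Z_0$ we have $Qu_n=(u_n(y)-u_n(z))/\rho(y,z)\to0$ boundedly. Hence the integral over $Z_0$, which equals $\int\phi\,D_0u_n\,d\kappa$, also tends to zero. Lipschitz functions are dense in $L^1(\kappa)$, so this holds for all $\phi\in L^1(\kappa)$. Taking $\phi=\mathbf 1_W\,w\,d(\mu|_W)/d\kappa$ proves (D2).

Now (3.3) gives $|D_0f|\le\varepsilon^2$ $\kappa$-a.e. on $W$. Consequently
$$m(f)\le|\Lambda|(\beta Z\setminus Z_0)+\kappa(K\setminus W)+\varepsilon^2\kappa(W)\le3+\varepsilon^2<4,$$
a contradiction.

*Step 2: rounding.* Choose $h_0$ with $p(h_0)\le4$ and $|h_0-f|\le\eta/2$. By Markov's inequality and inner regularity, there is a compact set $G\subset\{\operatorname{lip}h_0<\varepsilon\}$ with $\mu_K(G)\ge1-5\varepsilon$. By compactness, there is $s>0$ such that
$$|h_0(x)-h_0(x')|\le\varepsilon\rho(x,x')\quad\text{whenever }x,x'\in G\text{ and }\rho(x,x')<s.$$
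Let $\tau=\min(s,\eta/2)$. Averaging over $\theta\in[0,1]$, we can choose $\theta$ so that
$$K'=\{x\in G:\operatorname{frac}(h_0(x)/\tau+\theta)\le1-\varepsilon\}$$
has $\mu_K(K')\ge1-6\varepsilon$. Put $h=\tau(\lfloor h_0/\tau+\theta\rfloor-\theta)$, so that $0\le h_0-h<\tau$.

Let $x,x'\in K'$. If $\rho(x,x')\ge s$, then $|h(x)-h(x')|\le4\rho(x,x')+\tau\le5\rho(x,x')$. If $\rho(x,x')<s$ and $|h(x)-h(x')|=n\tau$ with $n\ge1$, then
$$\varepsilon n\tau\le(n-1+\varepsilon)\tau\le|h_0(x)-h_0(x')|\le\varepsilon\rho(x,x').$$
Thus $\mathrm{Lip}(h)\le5$. $\square$

The difference $h-f$ need not have small slope, so it cannot serve as our perturbation. Instead, we use $N$ such approximations to bias $N$ "digits" of $f$, each by an amount of order $\delta$. As with biased coin sequences (Kakutani, 1948), the biases accumulate and make the image nearly singular. The slopes do not accumulate, because each pair of points is affected mainly at the first scale that separates it.

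**Lemma 3.5.** Assume the hypotheses of Lemma 3.4. Let $0<\delta<1$, $\zeta,M>0$ and $N\in\mathbb N$, and put $q=e^{-N\delta^2/32}$. There are Borel sets $S\subset K$ and $E\subset\mathbb R$, and a function $U:S\to\mathbb R$, such that $(f+U)(S)\subset E$ and
$$|U|\le\zeta,\qquad\mathrm{Lip}(U)\le10\delta,\qquad\mu(K\setminus S)\le(6\varepsilon N+3q)\mu(K),\qquad|E\cap[-M,M]|\le6Mq.$$

*Proof.* Set $\tau_1=\zeta$. Given $\tau_j$, apply Lemma 3.4 with $\eta=\delta\tau_j/16$ to obtain $h_j:K_j'\to\mathbb R$. Then choose $0<\tau_{j+1}\le\tau_j/5$ smaller than every gap between distinct values of $h_j$. The set $S_0=\bigcap_{j\le N}K_j'$ satisfies $\mu(K\setminus S_0)\le6\varepsilon N\mu(K)$.

Let $\psi$ be the $1$-periodic triangular wave with $\psi(t)=-t$ on $[-\frac14,\frac14]$ and slope $+1$ on $[\frac14,\frac34]$. For phases $\theta_1,\dots,\theta_N\in[0,1]$, define recursively on $S_0$
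$$z_j=\frac{h_j+\sum_{i<j}u_i}{\tau_j}+\theta_j,\qquad u_j=\delta\tau_j\psi(z_j),\qquad U=\sum_{j\le N}u_j.$$
Since $|\psi|\le\frac14$, we have $|U|\le\zeta$ and
$$\sum_{i>j}|u_i|\le\tfrac5{16}\delta\tau_{j+1}\le\tfrac1{16}\delta\tau_j. \tag{3.5}$$

*The slope.* Let $x,x'\in S_0$. If $h_j(x)=h_j(x')$ for all $j$, then $U(x)=U(x')$. Otherwise, let $j$ be the first index at which they differ, and put $b=|h_j(x)-h_j(x')|\ge\tau_{j+1}$. By induction, $u_i(x)=u_i(x')$ for $i<j$. Hence $|u_j(x)-u_j(x')|\le\delta b$. By (3.5), the later terms contribute at most $\delta b$ in total. Therefore
$$|U(x)-U(x')|\le2\delta b\le10\delta\rho(x,x').$$

*The image.* Take the phases independent and uniform, noting that the $\tau_j$ and $h_j$ do not depend on them. Write $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$, and define
$$n(t)=\#\Big\{j\le N:\langle t/\tau_j+\theta_j\rangle\le\tfrac14-\tfrac\delta8\Big\},\qquad E=\Big\{t:n(t)\ge N\big(\tfrac12-\tfrac\delta8\big)\Big\}.$$
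For fixed $t$, the count $n(t)$ is binomial with success probability $\frac12-\frac\delta4$. Hoeffding's inequality gives $\mathbb P(t\in E)\le q$.

Now fix $x\in S_0$. Conditionally on $\theta_1,\dots,\theta_{j-1}$, the variable $z_j(x)$ is uniform modulo $1$. So the events $\{\langle z_j(x)\rangle\le\frac14\}$ are independent, each with probability $\frac12$. By (3.5) and the accuracy of $h_j$,
$$\Big|\frac{f+U}{\tau_j}+\theta_j-\big(z_j+\delta\psi(z_j)\big)\Big|\le\frac\delta8 .$$
If $\langle z_j\rangle\le\frac14$, then $\langle z_j+\delta\psi(z_j)\rangle\le\frac{1-\delta}4$, so $j$ is counted in $n(f(x)+U(x))$. Hoeffding's inequality gives $\mathbb P(f(x)+U(x)\notin E)\le q$.

By Fubini's theorem and Markov's inequality, each of the bounds
$$|E\cap[-M,M]|\le6Mq,\qquad\mu\{x\in S_0:f(x)+U(x)\notin E\}\le3q\mu(K)$$
fails with probability at most $\frac13$. Fix phases for which both hold, and let $S=\{x\in S_0:f(x)+U(x)\in E\}$. $\square$

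With several classes, the degenerate direction varies from point to point. The exponential bound in Lemma 3.5 lets us pay for a net of directions.

**Proposition 3.6.** Let $g\in\mathrm{Lip}_b(\Omega;\mathbb R^k)$ and $\delta,\beta>0$. There are $u:\Omega\to\mathbb R^k$ and a Borel set $E\subset\mathbb R^k$ with
$$\|u\|_{\rm Lip}\le\delta,\qquad|E|\le\beta,\qquad\mu\big(C_g\setminus(g+u)^{-1}(E)\big)\le\beta.$$

*Proof.* By scaling, assume $\mathrm{Lip}(g)\le1$. It suffices to obtain $\|u\|_{\rm Lip}\le11\sqrt k\,\delta$ for each $\delta<1$.

Let $e_1,\dots,e_m$ be an $\varepsilon^2$-net of the unit sphere with $m\le(3/\varepsilon^2)^k$. At every $x\in C_g$, some unit vector is orthogonal to $V_g(x)$. So $C_g$ splits into Borel sets $A_i$ on which the projection of $e_i$ onto $V_g(x)$ has length at most $\varepsilon^2$. Choose compact sets $K_i\subset A_i$ with $\mu(C_g\setminus\bigcup_iK_i)\le\varepsilon$, and discard those of measure zero. Since $Dg\in V_g$ a.e., the function $e_i\cdot g$ satisfies (3.3) on $K_i$.

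Apply Lemma 3.5 on each $K_i$ with $N=\lceil\varepsilon^{-1/2}\rceil$ and $M=\|g\|_\infty+1$. Take $\zeta\le\delta$ so small that $\zeta\le\delta\operatorname{dist}(K_i,K_j)$ for all $i\ne j$. This gives $S_i,E_i,U_i$.

Set $u=U_ie_i$ on $S_i$. On $\bigcup_iS_i$, this map is bounded by $\delta$ and is $10\delta$-Lipschitz. McShane extension and truncation of each coordinate extend it to $\Omega$ with $\|u\|_{\rm Lip}\le11\sqrt k\,\delta$. Put
$$E=\bigcup_i\{v\in\mathbb R^k:|v|\le M,\ e_i\cdot v\in E_i\}.$$
Then
$$|E|\le3(2M)^k(3/\varepsilon^2)^k\,q,\qquad\mu\big(C_g\setminus(g+u)^{-1}(E)\big)\le\varepsilon+6\varepsilon N+3q.$$
Since $q\le\exp(-\delta^2/(32\sqrt\varepsilon))$, both bounds tend to zero as $\varepsilon\to0$. $\square$

Images of small volume can be pulled apart by small translations. The prediction then reveals where in $C_g$ the input lies.

**Lemma 3.7.** Let $g\in\mathrm{Lip}_b(\Omega;\mathbb R^k)$. There are maps $v_n$ with $\|v_n\|_{\rm Lip}\le2/n$ such that the lower limit of $(g+v_n)$ contains $\mathcal G_g$.

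*Proof.* If $\mu(C_g)=0$, take $v_n=0$. Otherwise, let $O_1,O_2,\dots$ be a base for the topology of $\Omega$. Fix $n$ and put $\eta=1/n$. We make the following choices in order.

1. Take nonempty compact sets $K_1,\dots,K_m$ in distinct cells of the partition of $C_g$ generated by $O_1,\dots,O_n$, with $\mu(C_g\setminus\bigcup_iK_i)\le\eta$. Take $\chi_i\in\mathrm{Lip}_b(\Omega)$ equal to $1$ on $K_i$ and to $0$ on the other $K_j$.
2. By Proposition 3.3, take $0<\delta\le\eta$ such that $\|(g+v)_\#(\mu|_{R_g})-g_\#(\mu|_{R_g})\|\le\eta$ whenever $\|v\|_{\rm Lip}\le2\delta$.
3. Take a ball $B\subset\mathbb R^k$ about $0$ such that $\|\sum_it_i\chi_i\|_{\rm Lip}\le\delta$ for all $t_1,\dots,t_m\in B$.
4. Take $0<\beta\le\eta$ such that $m\beta\le\eta|B|$, and such that every set of volume at most $m\beta$ has $g_\#(\mu|_{R_g})$-measure at most $\eta$. This is possible by absolute continuity.

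Let $u,E$ be given by Proposition 3.6. For independent uniform $t_i\in B$, the quantity
$$\sum_j\sum_{i\ne j}\mu\{x\in K_j:g(x)+u(x)+t_j\in E+t_i\}$$
has mean at most $m|E|/|B|\le\eta$. Fix $t_i$ for which it is at most $\eta$, and set $v_n=u+\sum_it_i\chi_i$.

Outside a subset of $C_g$ of measure at most $3\eta$, each $x\in C_g$ lies in some $K_j$, and $(g+v_n)(x)\in E+t_i$ holds exactly when $i=j$. By choices 2 and 4, the part of $R_g$ mapped into $\bigcup_i(E+t_i)$ has measure at most $2\eta$. Hence, for $l\le n$,
$$\mu\Big((O_l\cap C_g)\ \triangle\ (g+v_n)^{-1}\Big(\bigcup_{i:\,K_i\subset O_l}(E+t_i)\Big)\Big)\le\frac5n .$$
The lower limit therefore contains each $O_l\cap C_g$, and so every Borel subset of $C_g$. It contains $\sigma(g)$ by Lemma 3.2. $\square$

### 3.4 Proof of Theorem 3.1

*Part 1.* The lower bound is Lemma 3.2 with $\mathcal G=\sigma(g)$. For the upper bound, write
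$$\nu_n=(g_n)_\#(\mu|_{R_g}),\qquad a_n\nu_n=(g_n)_\#(r\mu|_{R_g}),$$
and define $\nu,a$ in the same way from $g$. Choose versions of $a_n,a$ bounded everywhere by $\|r\|_\infty$. Enlarge $\sigma(g_n)$ by all Borel subsets of $C_g$. Jensen's inequality and (3.2) give
$$\mathrm{ECE}(g_n)\le\int_{C_g}\ell(r)\,d\mu+\int\ell(a_n)\,d\nu_n+o(1).$$
By Proposition 3.3, $\|\nu_n-\nu\|\to0$ and
$$\int|a_n-a|\,d\nu_n\le\|a_n\nu_n-a\nu\|+\|r\|_\infty\|\nu_n-\nu\|\to0.$$
Thus $\int\ell(a_n)\,d\nu_n\to\int\ell(a)\,d\nu$, and the upper bound follows from (3.1).

*Part 2.* Take $v_n$ from Lemma 3.7, an interior point $c$ of $\Delta$, and $\lambda_n=n^{-1/2}$. Put
$$g_n=(1-\lambda_n)(g+v_n)+\lambda_nc. \tag{3.6}$$
Since $\|v_n\|_\infty/\lambda_n\to0$, these maps are predictors for large $n$. They converge to $g$ in Lipschitz norm, and $\sigma(g_n)=\sigma(g+v_n)$ for $n\ge2$. Lemma 3.2 with $\mathcal G=\mathcal G_g$ gives $\liminf_n\mathrm{ECE}(g_n)\ge\overline{\mathrm{ECE}}(g)$. Part 1 gives the matching upper bound. $\square$

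## 4 Consequences for Other Topologies

### 4.1 Hölder and $L^p$ Topologies

For $0<\alpha<1$, the $C^\alpha$ norm is the Lipschitz norm of the metric $\rho^\alpha$, so Theorem 3.1 applies to it directly.

**Corollary 4.1.** Let $g$ be an $\alpha$-Hölder predictor, with $0<\alpha<1$. The upper limit of ECE at $g$ in the $C^\alpha$ norm is $\mathbb E\,\ell(g^*-g)$. ECE is continuous at $g$ in this norm if and only if $\mathrm{ECE}(g)=\mathbb E\,\ell(g^*-g)$. Both statements also hold for every Borel predictor in the $L^p$ topology, $1\le p\le\infty$.

*Proof.* The space $(\Omega,\rho^\alpha)$ has no nonzero derivations (cf. Weaver, 2000). To see this, let $f$ be bounded with Hölder constant at most $L>0$, and set
$$f_n(x)=\inf_y\{f(y)+n\rho(x,y)\},\qquad t_n=(L/n)^{1/(1-\alpha)}.$$
Then $f_n$ is $n$-Lipschitz for $\rho$, and $0\le f-f_n\le Lt_n^\alpha\to0$. Treating distances below and above $t_n$ separately shows that $f_n$ has Hölder constant at most $2L$. Its local constant for $\rho^\alpha$ vanishes, so $Df_n=0$ by (D1). Hence $Df=0$ by (D2). Thus $C_g=\Omega$, and Theorem 3.1 gives the Hölder statements.

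Now let $g$ be Borel. Apply the Hölder case on $\Omega\times\Delta$, with data $(X,g(X))$ and predictor $G(x,t)=t$. The resulting predictors $G_n$ give $g_n(x)=G_n(x,g(x))$, which converge uniformly to $g$ and satisfy $\mathrm{ECE}(g_n)\to\mathbb E\,\ell(g^*-g)$. Conversely, along any sequence of predictors converging to $g$ in $L^p$, Lemma 3.2 and Jensen's inequality place every limit value of ECE between $\mathrm{ECE}(g)$ and $\mathbb E\,\ell(g^*-g)$. $\square$

**Comparison to Chidambaram et al. (2024).** Their characterization for predictors is the $L^p$ statement with $k=1$ and $\ell=|\cdot|$. Corollary 4.1 shows that, at an $\alpha$-Hölder predictor, each discontinuity they found already occurs at full size under perturbations small in $C^\alpha$. Proposition 4.4 below shows that the range $\alpha<1$ is sharp.

### 4.2 Euclidean Data and Neural Networks

In this subsection $\Omega=[0,1]^d$.

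**Corollary 4.2.**

1. For every $\mu$ and every $C^1$ predictor, Theorem 3.1 holds with the $C^1$ norm in place of the Lipschitz norm.
2. If $\mu$ has a density, then $C_g=\{\operatorname{rank}\nabla g<k\}$ up to a null set, for every Lipschitz $g$.
3. If $\mu$ has a density and $g$ is the restriction of a $C^\infty$ map, Theorem 3.1 holds in the $C^s$ topology for every $1\le s\le\infty$.

*Proof.* Convergence in these topologies is tame, so in statements 1 and 3 only part 2 of the theorem needs proof.

For statement 1, extend the maps $v_n$ of Lemma 3.7 to $\mathbb R^d$ and mollify them. The resulting $\tilde v_n$ have $C^1$ norm $O(1/n)$. By Lemma 3.2, applied at $g+v_n$, a sufficiently fine mollification satisfies $\mathrm{ECE}(g+\tilde v_n)\ge\mathrm{ECE}(g+v_n)-1/n$. The rescaling (3.6) changes ECE by $o(1)$.

For statement 2, the partial derivatives are derivations, by Rademacher's theorem and weak-$*$ continuity of distributional derivatives. Conversely, given $D$, put $b=(Dx^1,\dots,Dx^d)$. The chain rule gives $Du=b\cdot\nabla u$ for smooth $u$. Mollification and (D2) extend this to Lipschitz $u$. Hence $V_g(x)$ is the range of $\nabla g(x)$ a.e.

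For statement 3, Sard's theorem gives $|g(C_g)|=0$, so Proposition 3.6 holds with $u=0$. In Lemma 3.7, take the $\chi_i$ smooth and the ball $B$ so small that $\|v_n\|_{C^n}\le1/n$. $\square$

**Corollary 4.3.** Suppose $\mu$ has a density. Let $g_\theta:\Omega\to\Delta$ be a finite feedforward network with affine layers parametrized by $\theta$, ReLU or $C^1$ activations, and a softmax output. Then $\theta\mapsto\mathrm{ECE}(g_\theta)$ is continuous at every $\theta$ with $\mathrm{ECE}(g_\theta)=\overline{\mathrm{ECE}}(g_\theta)$. In particular, for every label distribution, it is continuous wherever $\nabla_xg_\theta$ has rank $k$ $\mu$-a.e.

*Proof.* It suffices to show that $\theta_n\to\theta$ implies tame convergence. By the preceding proof, $Du=b\cdot\nabla u$ with $b$ bounded. So we need bounded Lipschitz norms, pointwise convergence, and convergence of gradients in measure. These properties pass through affine layers with converging weights, and through $C^1$ maps. They also pass through ReLU. Indeed, $\nabla f_n^+=\mathbf 1_{\{f_n>0\}}\nabla f_n$ a.e., the indicators converge on $\{f\ne0\}$, and $\nabla f=0$ a.e. on $\{f=0\}$. $\square$

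Without a density, the classical gradient no longer identifies the critical set, even when the predictions are uniformly distributed.

**Proposition 4.4.** Let $k=1$, $\ell=|\cdot|$, and $g(x)=(x^1+2x^2)/3$ on $[0,1]^3$. There are two data distributions with the same law of $(g(X),g^*(X),Y)$, under which $g$ is calibrated and $g(X)$ is uniform on $[0,1]$, such that:

- under the first, ECE is continuous at $g$ in the Lipschitz and $C^1$ norms;
- under the second, its upper limit at $g$ in these norms is $1/3$.

Under both, the upper limit in $C^\alpha$ is $1/3$ for every $\alpha<1$.

*Proof.* Let $T$ be uniform on $[0,1]$, with $\mathbb P(Y=1\mid T)=T$. Expand $T=\sum_{j\ge1}(a_j+2b_j)4^{-j}$ with $a_j,b_j\in\{0,1\}$. Set $A=3\sum_ja_j4^{-j}$ and $B=3\sum_jb_j4^{-j}$. Take $X=(T,T,Y)$ for the first distribution and $X=(A,B,Y)$ for the second. In both cases $g(X)=T$ and $g^*(X)=Y$, so
$$\mathrm{ECE}(g)=0,\qquad\mathbb E|g^*-g|=\mathbb E[2T(1-T)]=\tfrac13 .$$

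In the first case, differentiation in the direction $(1,1,0)$ along the two supporting segments is a derivation with $Dg=1$. So $C_g$ is null.

In the second case, the coordinates $x^1$ and $x^2$ have singular laws. By Proposition 3.3, their regular sets are null, so $Dx^1=Dx^2=0$ for every derivation. Hence $Dg=0$, and $C_g$ has full measure. The claims follow from Theorem 3.1 and Corollaries 4.1 and 4.2. $\square$

## 5 Conclusion

We have determined the discontinuities of ECE, and their sizes, in the Hölder, Lipschitz and $C^1$ topologies for arbitrary data distributions. Below one derivative, a small perturbation can make the prediction reveal the entire input. At one derivative, it can do so exactly on the critical set. Our results do not settle the $C^s$ topologies with $s>1$ for singular data distributions. For perturbations within a fixed network architecture, they give only a sufficient condition for continuity.

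## References

- G. Alberti and A. Marchese (2016). On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.* 26.
- D. E. Aleksandrova, V. I. Bogachev and A. Yu. Pilipenko (1999). On the convergence of induced measures in variation. *Sb. Math.* 190, 1229–1245.
- W. K. Allard (1986). An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. *Proc. Sympos. Pure Math.* 44.
- D. Bate (2020). Purely unrectifiable metric spaces and perturbations of Lipschitz functions. *Acta Math.* 224.
- D. Bate, S. Eriksson-Bique and E. Soultanis (2024). Fragment-wise differentiable structures. arXiv:2402.11284.
- E. Berta, S. Braun, F. Bach, M. I. Jordan and D. Holzmüller (2026). V-ECE: Estimating general expected calibration errors. arXiv:2602.24230.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran (2023). A unifying theory of distance from calibration. *STOC*.
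- A. Chatterjee and R. F. Barber (2026). A ranking approach for measuring calibration. arXiv:2609.13100.
- M. Chidambaram, H. Lee, C. McSwiggen and S. Rezchikov (2024). How flawed is ECE? An analysis via logit smoothing. *ICML*. arXiv:2402.10046.
- Yu. A. Davydov (1995). Convergence on variation of one-dimensional image-measures. *J. Math. Sci.* 75, 1903–1909.
- K. de Leeuw (1961). Banach spaces of Lipschitz functions. *Studia Math.* 21.
- G. De Philippis, A. Marchese and F. Rindler (2016). On a conjecture of Cheeger. arXiv:1607.02554.
- G. De Philippis and F. Rindler (2016). On the structure of $\mathscr A$-free measures and applications. *Ann. of Math.* 184. arXiv:1601.06543.
- P. Gopalan, K. Stavropoulos, K. Talwar and P. Tankala (2026). The importance of being smoothly calibrated. arXiv:2603.16015.
- S. Kakade and D. Foster (2008). Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.* 74.
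- S. Kakutani (1948). On equivalence of infinite product measures. *Ann. of Math.* 49.
- H. Kudō (1974). A note on the strong convergence of $\sigma$-algebras. *Ann. Probab.* 2.
- A. Schioppa (2016). Derivations and Alberti representations. *Adv. Math.* 293.
- E. M. Stein (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.
- J. Takáč (2026). Perturbations of measures and sets having curves in $d$ directions. arXiv:2604.15887.
- N. Weaver (2000). Lipschitz algebras and derivations II: Exterior differentiation. *J. Funct. Anal.* 178.
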